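# On Early Recovery in Cyclic Logic Program Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

A rule update semantics recovers early if it assigns a model to a sequence of programs once later programs have solved the conflicts within earlier ones. For the extended refined dynamic stable model semantics, which admits strong and default negation in rule heads, this has been established for acyclic sequences whose conflicts are solved by facts.

In this paper we weaken both assumptions. We replace acyclicity by *order-consistency* of a graph that accounts for rule rejection, which for finite programs means the absence of odd cycles. We also allow conflicts to be defused by certain rule bodies and by later rules that are not facts. We then determine exactly when *every instance* of a sequence has a model, an instance being obtained by instantiating facts universally and other rules arbitrarily. This happens if and only if the sequence is order-consistent and facts solve all conflicts between its live rules, that is, rules that pass a simple applicability test. Finally, we show that the published well-supported definition of the semantics is not equivalent to the fixpoint definition, and we repair it.

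## 1 Introduction

Knowledge bases written as answer-set programs (Gelfond and Lifschitz 1988) change over time, and they may pass through inconsistent states as they do. Semantics based on *causal rejection* handle change by discarding a rule when a more recent applicable rule contradicts it (Alferes et al. 2000; Eiter et al. 2002; Leite 2003; Alferes et al. 2005; Banti et al. 2005). It is then natural to ask which updates are certain to leave the knowledge base with a model.

Slota, Baláž and Leite (2014) studied this question for programs with both strong and default negation in rule heads. They extended the refined dynamic stable model semantics to such programs, giving a fixpoint definition (the *extended RD-semantics*) and a definition by level mappings (the *extended WS-semantics*). Their strongest recovery theorem says that a model exists if the rules are acyclic and each pair of conflicting rules within one program is solved by a later fact. To our knowledge, this has remained the most general such guarantee. It leaves out many ordinary programs.

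**Example 1.1** (Leak detection). Two sensors disagree about a leak. Water spreads between two rooms, one of two pumps is kept on duty, and the alarm is off unless there is a reason to raise it:

$$
\begin{array}{lll}
\mathsf{leak}. & \lnot\mathsf{leak}. & \mathsf{wet}_1\leftarrow\mathsf{leak}.\\
\mathsf{wet}_1\leftarrow\mathsf{wet}_2. & \mathsf{wet}_2\leftarrow\mathsf{wet}_1. & \mathsf{alarm}\leftarrow\mathsf{wet}_2.\\
\mathsf{pump}_1\leftarrow{\sim}\mathsf{pump}_2. & \mathsf{pump}_2\leftarrow{\sim}\mathsf{pump}_1. & \lnot\mathsf{alarm}\leftarrow{\sim}\mathsf{alarm}.
\end{array}
$$

The second sensor proves faulty, so we update by $({\sim}\lnot\mathsf{leak}.)$ and expect to obtain a model. The known theorem is inapplicable for three separate reasons. There is a positive cycle, there is a cycle through default negation, and no fact solves the conflict between the two alarm rules.

For a single normal program, the classical answer is that order-consistent programs have stable models (Fages 1994). Moreover, a finite program without odd cycles keeps having a model however the arguments of its predicates are varied, and no other program does (Papadimitriou and Yannakakis 1997). These results do not apply directly to updates, because rejection creates dependencies of its own.

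**Example 1.2** (A cycle through rejection). In the sequence $\langle\{p.\},\{\lnot p\leftarrow p.\},\{{\sim}\lnot p.\}\rangle$, no program contains a conflict and no literal depends on itself in the usual sense. The middle rule is even overridden by the last fact. Yet there is no model, since the fact $(p.)$ is rejected exactly when $p$ is true. If the last fact is replaced by $({\sim}p.)$, then $\emptyset$ is a model.

In this paper we identify the dependencies that matter for recovery. Our contributions are the following:

- we define a signed *update graph* and prove that an extended RD-model exists whenever this graph is order-consistent and all *live* conflicts are *defused*, which is weaker than being solved by facts;
- we prove that all instances of a sequence have an extended RD-model if and only if its update graph is order-consistent and all its live conflicts are solved, and we characterise uniqueness in the same manner;
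- we show that for finite sequences these conditions can be tested in polynomial time, and that a model can be found in polynomial time when they hold;
- we refute the claimed equivalence of the extended RD- and WS-semantics, restore it by amending one condition, and prove that no amendment is needed on a class containing all acyclic sequences and all sequences without strong negation.

Apart from the statements about finite sequences, all results cover infinite programs too. Existence is obtained by a reduction to Fages' theorem. The converse adapts the idea of structural totality from Papadimitriou and Yannakakis (1997) and uses the paradox of Yablo (1993).

Sect. 2 recalls logic programs and rule updates. Sect. 3 formulates the new recovery principle and establishes it. Sect. 4 treats optimality, uniqueness and complexity, and Sect. 5 concludes. Proofs are collected in Appendix A.

## 2 Background

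We follow the setting of Slota, Baláž and Leite (2014), and we state the three results on normal programs that we rely on.

### 2.1 Logic Programs

Programs are built over a countable set of atoms. An *objective literal* is an atom $p$ or its strong negation $\lnot p$. A *literal* is an objective literal $l$ or its default negation ${\sim}l$. Two consecutive negations of the same kind cancel. The letter $l$ always denotes an objective literal, and $K,L$ denote arbitrary literals.

A *rule* $\pi$ has a literal $H_\pi$ as its head and a finite set of literals $B_\pi$ as its body. It is a *fact* if $B_\pi=\emptyset$. A *program* is a set of rules. It is *normal* if $\lnot$ does not occur in it and all heads are atoms. A set of atoms $X$ is a *stable model* of a normal program if it is the least model of the *reduct*, obtained by deleting each rule with a body literal ${\sim}p$ such that $p\in X$ and then deleting all remaining default literals.

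An *interpretation* $J$ is a set of objective literals containing no pair $p,\lnot p$. We put $J^*=J\cup\{{\sim}l\mid l\notin J\}$ and say that $J$ *violates* $\pi$ if $B_\pi\subseteq J^*$ and $H_\pi\notin J^*$.

A *level mapping* $\ell$ assigns natural numbers to objective literals and is extended by $\ell({\sim}l)=\ell(l)$. We write $\ell^{\downarrow}(S)$ and $\ell^{\uparrow}(S)$ for its minimum and maximum on a finite set $S$, with $\ell^{\uparrow}(\emptyset)=0$. A program is *acyclic* if some level mapping satisfies $\ell(l)=\ell(\lnot l)$ for all $l$ and $\ell(H_\pi)>\ell^{\uparrow}(B_\pi)$ for all its rules $\pi$.

A *signed graph* is a directed graph with positive and negative arcs. Paths may be empty and may repeat vertices. A path is *even* or *odd* according to its number of negative arcs. We write $v\succ u$ if there are both an even and an odd path from $u$ to $v$.

**Definition 2.1** (Order-consistency and stratification). A signed graph is *order-consistent* if there is no infinite sequence $v_0\succ v_1\succ\cdots$. It is *stratified* if no infinite backward path $\cdots\to v_2\to v_1\to v_0$ has infinitely many negative arcs.

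Stratified graphs are order-consistent. A graph with finitely many arcs is order-consistent exactly when it has no odd cycle.

The *dependency graph* of a normal program has a positive arc $q\to H_\pi$ for each atom $q\in B_\pi$, and a negative arc $q\to H_\pi$ for each ${\sim}q\in B_\pi$.

**Proposition 2.2.** *Let $N$ be a normal program with dependency graph $G$.*

1. *If $G$ is order-consistent, then $N$ has a stable model* (Fages 1994; see also Lifschitz and Turner 1994).
2. *If $G$ is stratified, i.e. $N$ is locally stratified, then $N$ has exactly one stable model* (Gelfond and Lifschitz 1988).
3. *If $N$ is finite and $G$ has no odd cycle, then a stable model of $N$ can be computed in polynomial time* (Papadimitriou and Yannakakis 1997; see also Lin and Zhao 2004).

### 2.2 Rule Updates

A *dynamic logic program* (DLP) is a sequence $\mathbf P=\langle P_i\rangle_{i<n}$ of $n\ge1$ programs. It is *finite* if every $P_i$ is finite. The multiset of its rules is $\mathsf{all}(\mathbf P)$. A rule of $P_j$ is *later* than a rule of $P_i$ if $j>i$.

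The literals *conflicting* with a given literal are given by

$$\overline{l}=\{{\sim}l,\lnot l\},\qquad \overline{{\sim}l}=\{l\}.$$

This relation is symmetric, and no set $J^*$ contains two conflicting literals.

**Definition 2.3** (Extended RD-semantics (Slota, Baláž and Leite 2014)). For a set of literals $S$, let $\mathsf{rej}(\mathbf P,S)$ consist of the rules $\pi$ for which some later rule $\sigma$ has $H_\sigma\in\overline{H_\pi}$ and $B_\sigma\subseteq S$. Put $\mathsf{rem}(\mathbf P,S)=\mathsf{all}(\mathbf P)\setminus\mathsf{rej}(\mathbf P,S)$. For an interpretation $J$, put $\mathsf{def}(J)=\{({\sim}l.)\mid l\notin J\}$ and

$$
\begin{aligned}
T_{\mathbf P,J}(S)=\{H_\pi\mid{}&\pi\in\mathsf{rem}(\mathbf P,J^*)\cup\mathsf{def}(J),\ B_\pi\subseteq S,\\
&\text{no }\sigma\in\mathsf{rem}(\mathbf P,S)\text{ has }H_\sigma\in\overline{H_\pi}\text{ and }B_\sigma\subseteq J^*\}.
\end{aligned}
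$$

Then $J$ is an *extended RD-model* of $\mathbf P$ if $J^*=\bigcup_{k\ge0}T^k_{\mathbf P,J}(\emptyset)$.

**Definition 2.4** (Extended WS-semantics (Slota, Baláž and Leite 2014)). An interpretation $J$ is an *extended WS-model* of $\mathbf P$ if some level mapping $\ell$ satisfies:

- **(W1)** for each rule $\pi$ violated by $J$, some later rule $\sigma$ has $H_\sigma\in\overline{H_\pi}$, $B_\sigma\subseteq J^*$ and $\ell^{\downarrow}(\overline{H_\pi})>\ell^{\uparrow}(B_\sigma)$;
- **(W2)** for each $l\in J$, some $\pi\in\mathsf{rem}(\mathbf P,J^*)$ has $H_\pi=l$, $B_\pi\subseteq J^*$ and $\ell(l)>\ell^{\uparrow}(B_\pi)$.

A *conflict* is a pair of rules $\pi,\sigma$ in the same program $P_i$ whose heads are conflicting. It is *solved* if some later fact has its head in $\overline{H_\pi}\cup\overline{H_\sigma}$. Theorem 5.2 of Slota, Baláž and Leite (2014) states that both semantics satisfy the following principle.

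> **Generalised early recovery principle:** A DLP has a model whenever its rules form an acyclic program and each of its conflicts is solved.

## 3 Early Recovery in the Presence of Cycles

Example 1.2 shows that a rule with head $\lnot p$ plays two roles. It supports $\lnot p$ and it opposes $p$, and an update may cancel the first role while leaving the second. We therefore treat these roles separately.

**Definition 3.1** (Claim). The *claims* of a DLP $\mathbf P$ are the following triples, for every objective literal $l$:

- $(l,\,2i+1,\,B_\pi)$ for each $\pi\in P_i$ with $H_\pi=l$;
- $({\sim}l,\,2i,\,B_\pi)$ for each $\pi\in P_i$ with $H_\pi\in\overline l$;
- the *default claim* $({\sim}l,\,0,\,\emptyset)$.

We call $(L,r,B)$ a claim *for* $L$ with *rank* $r$ and *body* $B$.

Claims for $L$ and for ${\sim}L$ have ranks of different parity, so they never tie. Among the claims for $L$ or ${\sim}L$ with an empty body there is thus a unique one of highest rank. We call it the *base claim* of $L$ and denote its rank by $f(L)$. Note that $f(L)=f({\sim}L)$.

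Some claims cannot apply at all, and others cannot change the outcome. The next definition discards both kinds.

**Definition 3.2** (Update graph). The set $\mathsf{At}(\mathbf P)$ of *attainable* literals is the least set $S$ that contains $L$ whenever some claim $(L,r,B)$ has $r\ge f(L)$ and $B\subseteq S$. A rule or claim is *live* if its body is included in $\mathsf{At}(\mathbf P)$. A conflict is live if both its rules are.

A live claim $(L,r,B)$ is *effective* if there is a live claim $({\sim}L,r',B')$ with $f(L)\le r'<r$.

The *update graph* $G(\mathbf P)$ has the literals as its vertices. For each effective claim $(L,r,B)$ and each $K\in B$, it has a positive arc $K\to L$ and a negative arc $K\to{\sim}L$. We call $\mathbf P$ *order-consistent* or *stratified* if $G(\mathbf P)$ is.

We also relax the requirement that conflicts be solved by facts.

**Definition 3.3** (Defused conflict). A conflict is *defused* if its two rules can be named $\pi$ and $\sigma$ so that one of the following holds:

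- **(D1)** $B_\pi\cup B_\sigma$ contains two conflicting literals;
- **(D2)** ${\sim}H_\sigma\in B_\pi$;
- **(D3)** some later rule $\rho$ has $H_\rho\in\overline{H_\sigma}$ and $B_\rho\subseteq B_\pi$.

Condition (D1) covers definitions by cases, and (D2) covers closed-world rules and defaults with exceptions. A solved conflict is the special case of (D3) in which $B_\rho=\emptyset$.

> **Cyclic early recovery principle:** A DLP has a model whenever it is order-consistent and each of its live conflicts is defused.

This principle implies the generalised one. Indeed, if $\mathsf{all}(\mathbf P)$ is acyclic, then levels increase strictly along every arc of $G(\mathbf P)$, so $\mathbf P$ is stratified. It also applies to more DLPs.

**Example 3.4** (The introductory examples revisited). In Example 1.1, the conflict between the sensors satisfies (D3) and the conflict between the alarm rules satisfies (D2). The update graph has two simple cycles. One joins $\mathsf{wet}_1$ and $\mathsf{wet}_2$ by positive arcs, and the other joins ${\sim}\mathsf{pump}_1$ and ${\sim}\mathsf{pump}_2$ by two negative arcs. Hence the new principle applies.

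In Example 1.2 we have $f(p)=1$. The claim $({\sim}p,2,\{p\})$ is effective and creates a negative loop at $p$. When the last fact is $({\sim}p.)$, we have $f(p)=4$ and the loop disappears. So the principle also recognises updates that remove an odd cycle.

To establish the principle, we describe models in terms of claims.

**Definition 3.5** (Candidate). Let $M$ and $S$ be sets of literals. A claim $(L,r,B)$ is *beaten in $M$* if some claim $({\sim}L,r',B')$ has $r'>r$ and $B'\subseteq M$. Put

$$\Gamma_M(S)=\{L\mid\text{some claim }(L,r,B)\text{ with }B\subseteq S\text{ is not beaten in }M\}.$$

We call $M$ a *candidate* of $\mathbf P$ if it equals the least fixed point $\mathsf{lfp}(\Gamma_M)=\bigcup_{k\ge0}\Gamma_M^k(\emptyset)$.

Candidates ignore conflicts within a single program, so a candidate may contain both $p$ and $\lnot p$. Such conflicts are the only reason why candidates and models can differ.

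**Proposition 3.6.** *If $J$ is an extended RD-model of a DLP $\mathbf P$, then $J^*$ is a candidate. If all live conflicts of $\mathbf P$ are defused, then every candidate is of this form.*

Candidates are in turn the stable models of a normal program. Translations of updates into single programs, with auxiliary atoms for default literals or for positions in the sequence, are well known (Alferes et al. 2000; Eiter et al. 2002; Banti, Alferes and Brogi 2005). We need one that uses no integrity constraints and adds no dependencies to those of $G(\mathbf P)$.

**Proposition 3.7.** *For every DLP $\mathbf P$ there is a normal program $N(\mathbf P)$ whose stable models are in bijection with the candidates of $\mathbf P$. If $\mathbf P$ is order-consistent (stratified), then so is the dependency graph of $N(\mathbf P)$.*

These two propositions lead to the recovery theorem.

**Theorem 3.8.** *Let $\mathbf P$ be a DLP whose live conflicts are all defused. If $\mathbf P$ is order-consistent, then it has an extended RD-model. If $\mathbf P$ is stratified, then it has exactly one.*

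One would expect the same for the extended WS-semantics, since Theorem 3.5 of Slota, Baláž and Leite (2014) asserts that the two semantics coincide. That assertion fails in general.

**Example 3.9** (The two semantics differ). Let $\mathbf P=\langle\{p.\},\{{\sim}p\leftarrow{\sim}\lnot p.\}\rangle$. This DLP is stratified and has no conflicts. For $J=\emptyset$, the operator $T_{\mathbf P,J}$ derives ${\sim}\lnot p$ in its first step and ${\sim}p$ in its second, so $\emptyset$ is an extended RD-model.

Suppose that $J$ is an extended WS-model. By (W2), $\lnot p\notin J$. The last rule cannot be violated, so $p\notin J$. Then $(p.)$ is violated, and (W1) requires $\min\{\ell(p),\ell(\lnot p)\}>\ell(\lnot p)$, which is impossible.

The published proof (their Lemma A.4) assumes that the minimum in (W1) is attained at a literal of $J^*$. This suggests the repair. We define *amended WS-models* by replacing $\ell^{\downarrow}(\overline{H_\pi})$ with $\ell^{\downarrow}(\overline{H_\pi}\cap J^*)$ in (W1). The intersection is non-empty because it contains ${\sim}H_\pi$.

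The amendment is often unnecessary. Say that $K$ *feeds* $L$ if $K$ lies in the body of a rule $\rho$ such that either

- $L$ is objective and $H_\rho=L$, or
- $\rho$ is later than some rule $\sigma$ with $H_\sigma\in\overline L$ and $H_\rho\in\overline{H_\sigma}$.

A DLP is *uncrossed* if there is no infinite sequence $l_0,l_1,\dots$ in which each ${\sim}l_{k+1}$ feeds ${\sim}\lnot l_k$ in one or more steps.

**Theorem 3.10.** *The amended WS-models of any DLP are exactly its extended RD-models. If the DLP is uncrossed, these are also exactly its extended WS-models. Every DLP whose rules form an acyclic program is uncrossed, and so is every DLP without strong negation.*

Thus the amended WS-semantics satisfies the cyclic early recovery principle. The unamended one satisfies it on uncrossed DLPs, which include Example 1.1 and all DLPs covered by the earlier theorem.

## 4 Properties

We now ask how far the assumptions can be weakened. Existence of a stable model is already NP-complete for finite normal programs (Marek and Truszczyński 1991), so a tractable exact test for individual DLPs is not to be expected. Following Papadimitriou and Yannakakis (1997), we look instead for the weakest condition that is insensitive to how the rules are instantiated.

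**Definition 4.1** (Instance). Let $\mathbf P=\langle P_i\rangle_{i<n}$ and $\mathbf Q=\langle Q_i\rangle_{i<n}$ be DLPs over countable sets of atoms $\mathcal A$ and $\mathcal A'$. We call $\mathbf Q$ an *instance* of $\mathbf P$ if there is a map $h\colon\mathcal A'\to\mathcal A$, extended to literals and rules in the obvious way, such that for all $i<n$:

1. $h(\pi)\in P_i$ for every $\pi\in Q_i$;
2. $Q_i$ contains every fact $\pi$ over $\mathcal A'$ with $h(\pi)\in P_i$.

One may think of the atoms of $\mathbf P$ as predicate symbols, with $h$ erasing arguments. Facts then hold for all arguments, while other rules may be instantiated in any way. Every DLP is an instance of itself, and the assumptions of the generalised early recovery principle pass from a DLP to its instances.

**Theorem 4.2.** *Let $\mathbf P$ be a DLP.*

1. *Every instance of $\mathbf P$ has an extended RD-model if and only if $\mathbf P$ is order-consistent and all its live conflicts are solved. If $\mathbf P$ is finite, the same equivalence holds for its finite instances.*
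2. *Every instance of $\mathbf P$ has exactly one extended RD-model if and only if $\mathbf P$ is stratified and all its live conflicts are solved.*

The condition in part 1 itself passes to instances (Lemma A.3). It therefore describes the *largest* class of DLPs that is closed under instances and whose members all have extended RD-models. Theorem 3.8 reaches beyond this class because (D1)–(D3) use the identity of atoms in different places, which instantiation need not preserve.

The guarantees are also easy to use.

**Theorem 4.3.** *For a finite DLP, the assumptions of the cyclic early recovery principle and the conditions of Theorem 4.2 can be tested in polynomial time. When the former hold, an extended RD-model can be computed in polynomial time.*

## 5 Concluding Remarks

We have shown that early recovery under the extended RD-semantics does not require acyclicity:

- order-consistency suffices, provided that live conflicts are defused;
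- with conflicts solved by facts, the resulting criterion is the weakest one preserved by instantiation;
- the same holds for the well-supported definition once its rejection condition is amended.

Several causal rejection semantics are known to agree on acyclic programs (Homola 2005), and they differ in their treatment of cycles. Our converse concerns only the semantics studied here. In particular, Example 1.2 depends on the fact that a rejected rule can still reject older ones. A semantics without this feature, such as that of Eiter et al. (2002), would call for a different update graph, and we leave the corresponding characterisation open.

## A Proofs

We omit the argument $\mathbf P$ from $\mathsf{rej}$, $\mathsf{rem}$ and $\mathsf{At}$ when it is clear, and we write $T$ for $T_{\mathbf P,J}$. Both $T$ and $\Gamma_M$ are monotone.

**Lemma A.1.** *Let $M,S$ be sets of literals, $l$ an objective literal and $J$ an interpretation.*

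- (a) *$\Gamma_M(M)$ contains exactly one of $l$ and ${\sim}l$.*
- (b) *If $S\subseteq\mathsf{At}$, then $\Gamma_M(S)\subseteq\mathsf{At}$. Hence every candidate is included in $\mathsf{At}$.*
- (c) *$l\in\Gamma_M(S)$ if and only if some $\pi\in\mathsf{rem}(M)$ has $H_\pi=l$ and $B_\pi\subseteq S$.*
- (d) *${\sim}l\in\Gamma_M(S)$ if and only if every rule $\sigma$ with $H_\sigma=l$ and $B_\sigma\subseteq M$ belongs to $\mathsf{rej}(S)$.*
- (e) *$T(S)\subseteq\Gamma_{J^*}(S)$.*

*Proof.* (a) Consider the claims for $l$ or ${\sim}l$ whose bodies are included in $M$. The default claim is among them, and all ranks are below $2n$. One of highest rank is not beaten in $M$. By parity, it beats all those for the opposite literal.

(b) Let $(L,r,B)$ be unbeaten in $M$, with $B\subseteq\mathsf{At}$. If $r\ge f(L)$, then $L\in\mathsf{At}$. Otherwise the base claim has higher rank but does not beat it. So the base claim is for $L$, and again $L\in\mathsf{At}$.

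(c) The claim $(l,2i+1,B_\pi)$ is beaten in $M$ exactly when some $\sigma\in P_j$ has $H_\sigma\in\overline l$, $B_\sigma\subseteq M$ and $2j>2i+1$. This says that $\pi\in\mathsf{rej}(M)$.

(d) If there is no such rule $\sigma$, the default claim is unbeaten and both sides hold. Otherwise, let $i$ be the largest index of a program containing one. Each side then holds exactly when some $\rho\in P_j$ with $j>i$ has $H_\rho\in\overline l$ and $B_\rho\subseteq S$.

(e) If $l\in T(S)$, the right-hand side of (c) holds for $M=J^*$. If ${\sim}l\in T(S)$, the right-hand side of (d) does. ∎

**Proposition 3.6.** *If $J$ is an extended RD-model of a DLP $\mathbf P$, then $J^*$ is a candidate. If all live conflicts of $\mathbf P$ are defused, then every candidate is of this form.*

*Proof.* Let $J$ be an extended RD-model and $M=J^*$. Lemma A.1(e) and induction give $T^k(\emptyset)\subseteq\Gamma_M^k(\emptyset)$, so $M\subseteq\mathsf{lfp}(\Gamma_M)$. Also $T^{k+1}(\emptyset)\subseteq T(M)\subseteq\Gamma_M(M)$ for all $k$, so $M\subseteq\Gamma_M(M)$. Both sets contain exactly one literal from each pair $l,{\sim}l$, so they are equal. Hence $\mathsf{lfp}(\Gamma_M)\subseteq M$, and $M$ is a candidate.

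Now suppose that all live conflicts are defused. Let $M$ be a candidate and put $M_k=\Gamma_M^k(\emptyset)$. By Lemma A.1(a,b), $M$ contains exactly one literal from each pair $l,{\sim}l$, and every rule whose body is included in $M$ is live.

We first show that no $M_k$ contains conflicting literals. Otherwise, take the least $k$ such that $M_{k+1}$ does. These literals must be $p$ and $\lnot p$ for some atom $p$. By Lemma A.1(c), they are the heads of two rules in $\mathsf{rem}(M)$ whose bodies are included in $M_k$. Neither rule is later than the other, so they form a live conflict. Name them $\pi,\sigma$ as in Definition 3.3. Then:

- (D1) contradicts the choice of $k$;
- (D2) puts both $H_\sigma$ and ${\sim}H_\sigma$ in $M$;
- (D3) gives $\sigma\in\mathsf{rej}(M)$.

Each case is impossible. Thus $M=J^*$ for an interpretation $J$.

It remains to prove $T^k(\emptyset)=M_k$ by induction on $k$. The case $k=0$ is trivial. Assume the equality for $k$. Monotonicity of $T$ and Lemma A.1(e) give $M_k\subseteq T(M_k)\subseteq M_{k+1}$. Take $L\in M_{k+1}\setminus M_k$. We show that $L\in T(M_k)$.

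If $L={\sim}l$, then $({\sim}l.)\in\mathsf{def}(J)$, and Lemma A.1(d) gives $L\in T(M_k)$.

If $L=l$, Lemma A.1(c) provides a rule $\alpha\in\mathsf{rem}(M)$ with $H_\alpha=l$ and $B_\alpha\subseteq M_k$. Let $\beta$ be any rule with $H_\beta\in\overline l$ and $B_\beta\subseteq M$. We must show that $\beta\in\mathsf{rej}(M_k)$. Since $\alpha\in\mathsf{rem}(M)$, the rule $\beta$ is not later than $\alpha$. If $\alpha$ is later than $\beta$, we are done. Otherwise the two rules form a live conflict, which is defused.

- (D1) is impossible because both bodies are included in $J^*$.
- Under (D2), we cannot have ${\sim}l\in B_\beta$, since $l\in M$. So ${\sim}H_\beta\in B_\alpha\subseteq M_k$. As $l\notin M_k$, this forces $H_\beta=\lnot l$. Then ${\sim}\lnot l\in M_k\subseteq\Gamma_M(M_k)$, and Lemma A.1(d) gives $\beta\in\mathsf{rej}(M_k)$.
- Under (D3), the later rule $\rho$ cannot have $H_\rho\in\overline l$ and $B_\rho\subseteq B_\beta$, since $\alpha\in\mathsf{rem}(M)$. So $H_\rho\in\overline{H_\beta}$ and $B_\rho\subseteq B_\alpha\subseteq M_k$, which gives $\beta\in\mathsf{rej}(M_k)$.

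Hence $\bigcup_kT^k(\emptyset)=M=J^*$. ∎

Call a claim *kept* if it is a base claim or an effective claim. Every kept claim $(L,r,B)$ is live and has $r\ge f(L)$. Let $\Gamma'_M$ be defined like $\Gamma_M$, using only kept claims both to derive literals and to beat other claims.

**Lemma A.2.** *A set of literals $M$ is a candidate if and only if $M=\mathsf{lfp}(\Gamma'_M)$.*

*Proof.* All values of $\Gamma'_M$ are included in $\mathsf{At}$. In view of Lemma A.1(b), it suffices to show that $\Gamma'_M(S)=\Gamma_M(S)$ whenever $M,S\subseteq\mathsf{At}$.

A claim that beats a kept claim in $M$ is live, and therefore effective. This proves $\Gamma'_M(S)\subseteq\Gamma_M(S)$.

Conversely, let $c=(L,r,B)$ be unbeaten in $M$, with $B\subseteq S$. If $c$ is effective, then $L\in\Gamma'_M(S)$. Suppose it is not. Then there is no claim $({\sim}L,r',B')$ with $r'\ge f(L)$ and $B'\subseteq M$, since $r'>r$ would make $c$ beaten and $r'<r$ would make it effective. It follows that the base claim is for $L$ and is unbeaten in $M$. So again $L\in\Gamma'_M(S)$. ∎

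**Proposition 3.7.** *For every DLP $\mathbf P$ there is a normal program $N(\mathbf P)$ whose stable models are in bijection with the candidates of $\mathbf P$. If $\mathbf P$ is order-consistent (stratified), then so is the dependency graph of $N(\mathbf P)$.*

*Proof.* Introduce atoms $[L]$ and $[L,r]$ for all literals $L$ and all $r<2n$. The program $N(\mathbf P)$ consists of the rules

$$
\begin{aligned}
[L,r]&\leftarrow\{[K]\mid K\in B\}. &&\text{for each kept claim }(L,r,B),\\
[L]&\leftarrow[L,r],\ \{{\sim}[{\sim}L,r']\mid r<r'<2n\}. &&\text{for each }L\text{ and }r<2n.
\end{aligned}
$$

For a set of literals $S$, put

$$\widehat S=\{[L]\mid L\in S\}\cup\{[L,r]\mid\text{some kept claim }(L,r,B)\text{ has }B\subseteq S\}.$$

An atom belongs to a stable model exactly when some rule for it has a true body. So every stable model has the form $\widehat M$. The reduct with respect to $\widehat M$ retains all rules of the first kind. It contains $([L]\leftarrow[L,r].)$ exactly when no kept claim $({\sim}L,r',B')$ has $r'>r$ and $B'\subseteq M$. Its least model is therefore $\widehat S$ for $S=\mathsf{lfp}(\Gamma'_M)$. By Lemma A.2, $\widehat M$ is stable if and only if $M$ is a candidate.

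Paths in the dependency graph alternate between atoms $[L]$ and atoms $[L,r]$. An arc $[K]\to[L,r]$ is positive and stems from an effective claim, as base claims have empty bodies. It can be followed only by a positive arc to $[L]$ or a negative arc to $[{\sim}L]$. Thus two consecutive arcs starting at $[K]$ yield an arc of $G(\mathbf P)$ with the same parity. This proves the statement about stratification.

Finally, suppose that $x_0\succ x_1\succ\cdots$ in the dependency graph. An odd path from $x_{k+1}$ to $x_k$ is non-empty, so it contains some atom $[L_k]$. Going through $x_{k+2}$ and $x_{k+1}$, we obtain paths of both parities from $[L_{k+2}]$ to $[L_k]$. Hence $L_0\succ L_2\succ L_4\succ\cdots$ in $G(\mathbf P)$, and $\mathbf P$ is not order-consistent. ∎

**Theorem 3.8.** *Let $\mathbf P$ be a DLP whose live conflicts are all defused. If $\mathbf P$ is order-consistent, then it has an extended RD-model. If $\mathbf P$ is stratified, then it has exactly one.*

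*Proof.* By Propositions 3.6 and 3.7, the extended RD-models of $\mathbf P$ are in bijection with the stable models of $N(\mathbf P)$. Parts 1 and 2 of Proposition 2.2 apply to this program in the respective cases. ∎

**Theorem 3.10.** *The amended WS-models of any DLP are exactly its extended RD-models. If the DLP is uncrossed, these are also exactly its extended WS-models. Every DLP whose rules form an acyclic program is uncrossed, and so is every DLP without strong negation.*

*Proof.* The first two steps adapt Lemmas A.3 and A.4 of Slota, Baláž and Leite (2014).

*Step 1: amended WS-models are extended RD-models.* Let $J$ be an amended WS-model with level mapping $\ell$. By (W1), $J$ violates no rule of $\mathsf{rem}(J^*)$. So $T(J^*)\subseteq J^*$, and every $T^k(\emptyset)$ is included in $J^*$.

We show by induction on $k$ that each $L\in J^*$ of level $k$ lies in $T(S)$, where $S=T^k(\emptyset)$. By the inductive assumption, $S$ contains all literals of $J^*$ of level below $k$. By (W2) or the definition of $\mathsf{def}(J)$, some rule in $\mathsf{rem}(J^*)\cup\mathsf{def}(J)$ has head $L$ and a body included in $S$. Any rule $\sigma$ with $H_\sigma\in\overline L$ and $B_\sigma\subseteq J^*$ is violated, and $L\in\overline{H_\sigma}\cap J^*$. The amended (W1) then gives $\sigma\in\mathsf{rej}(S)$. Hence $L\in T(S)$.

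*Step 2: the converse.* Let $J$ be an extended RD-model. For $L\in J^*$, let $s(L)\ge1$ be the least $k$ with $L\in T^k(\emptyset)$. By the definition of $T$, we can choose the following rules, all with bodies included in $T^{s(L)-1}(\emptyset)$:

- if $L$ is objective, a rule of $\mathsf{rem}(J^*)$ with head $L$;
- for each $H\in\overline L$ that is the head of a rule with body included in $J^*$, a rule with head in $\overline H$ that is later than all such rules.

For the second item, take a rule that rejects a latest such rule. Let $D(L)\subseteq J^*$ be the union of the chosen bodies. This set is finite, and each $K\in D(L)$ feeds $L$ and has $s(K)<s(L)$.

A function from $J^*$ to the natural numbers determines a level mapping. Let $\ell$ be any such function with

$$\ell(L)>\ell^{\uparrow}(D(L))\quad\text{for all }L\in J^*,\tag{1}$$

for example $\ell=s$. Then (W2) holds. If $\pi$ is violated, take $L\in\overline{H_\pi}\cap J^*$ of least level. The rule chosen for $L$ and $H=H_\pi$ witnesses the amended (W1).

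*Step 3: uncrossed DLPs.* Every extended WS-model is clearly an amended one. For the converse, let $\mathbf P$ be uncrossed and continue with the notation of Step 2. Put

$$E({\sim}l)=D({\sim}l)\cup D({\sim}\lnot l)\quad\text{if }{\sim}l,{\sim}\lnot l\in J^*,$$

and put $E(L)=D(L)$ for all other $L\in J^*$.

Suppose that there is an infinite sequence with $L_{k+1}\in E(L_k)$ for all $k$. Since $s$ decreases whenever $L_{k+1}\in D(L_k)$, infinitely many steps have $L_k={\sim}l$ and $L_{k+1}\in D({\sim}\lnot l)$ for some $l$. List these literals $l$ in order as $l_0,l_1,\dots$. Each ${\sim}l_{m+1}$ feeds ${\sim}\lnot l_m$ in one or more steps, which is a contradiction.

As the sets $E(L)$ are finite, well-founded recursion now defines natural numbers $\ell(L)=1+\ell^{\uparrow}(E(L))$, and they satisfy (1). Let $\pi$ be violated. If $\overline{H_\pi}\subseteq J^*$, the two versions of (W1) agree for $\pi$. Otherwise $H_\pi$ is an objective literal $l$ and ${\sim}l,{\sim}\lnot l\in J^*$. The body of the rule chosen for $L={\sim}l$ and $H=l$ is included in both $E({\sim}l)$ and $E({\sim}\lnot l)$. So this rule witnesses the original (W1).

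*Step 4: the two classes.* If $\ell$ witnesses acyclicity and $K$ feeds $L$, then $K$ occurs in the body of a rule whose head has the same atom as $L$, so $\ell(K)<\ell(L)$. A sequence as in the definition of uncrossed DLPs would thus have strictly decreasing levels.

If strong negation does not occur, then in such a sequence $l_1$ is an atom, because ${\sim}l_1$ occurs in a body. No rule has head $\lnot l_1$, so nothing feeds ${\sim}\lnot l_1$, a contradiction. ∎

**Lemma A.3.** *Each of the following properties passes from a DLP to its instances: being order-consistent, being stratified, and having all live conflicts solved.*

*Proof.* Let $\mathbf Q$ be an instance of $\mathbf P$ via $h$. The map $h$ sends claims to claims of the same rank. By Definition 4.1, $(L,r,\emptyset)$ is a claim of $\mathbf Q$ exactly when $(h(L),r,\emptyset)$ is a claim of $\mathbf P$, so $h$ preserves $f$. Induction gives $h(\mathsf{At}(\mathbf Q))\subseteq\mathsf{At}(\mathbf P)$. Hence $h$ preserves live claims, effective claims, and arcs together with their signs. This proves the first two statements.

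A live conflict of $\mathbf Q$ is mapped to a live conflict of $\mathbf P$. A fact solving the latter has a preimage over the atom in the heads of the former. That preimage belongs to the corresponding program of $\mathbf Q$ and solves the conflict. ∎

We next describe how to build instances $\mathbf Q$ of $\mathbf P$, using two operations.

- To *copy* a literal $L$, introduce a new atom, let $h$ map it to the atom of $L$, and add all facts over it that Definition 4.1 requires. The copy is the literal $L'$ over the new atom with $h(L')=L$.
- To *realise* a claim $(L,r,B)$ at a literal $L'$ with $h(L')=L$, take a set $B'$ consisting of one copy of each member of $B$. If $B=\emptyset$, do nothing. Otherwise, choose a rule $\pi\in P_i$ that gives rise to the claim. Add to $Q_i$ the rule with body $B'$ whose head is the preimage of $H_\pi$ over the atom of $L'$.

After the second operation, $(L',r,B')$ is a claim of $\mathbf Q$, and no other claim for $L'$ or ${\sim}L'$ has been created by it.

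A *forced copy* of $L\in\mathsf{At}(\mathbf P)$ is built by recursion on the stage at which $L$ enters $\mathsf{At}(\mathbf P)$. Choose a claim $(L,r,B)$ with $r\ge f(L)$ whose body literals enter earlier. Copy $L$, and realise this claim at the copy using new forced copies of the members of $B$. This takes finitely many atoms, and we never add further rules with heads over them.

All claims opposing the realised one have rank at most $f(L)$, so it is not beaten in any set. By induction,

$$\text{every forced copy belongs to }\mathsf{lfp}(\Gamma_M),\text{ for every }M.\tag{2}$$

Here and below, $\Gamma$ refers to $\mathbf Q$.

**Lemma A.4.** *If $\mathbf P$ has an unsolved live conflict, then some finite instance of $\mathbf P$ has no extended RD-model.*

*Proof.* Let $\pi,\sigma\in P_i$ be such a conflict. Copy the atom of their heads. Add to $Q_i$ preimages $\pi',\sigma'$ whose heads are over the new atom and whose bodies consist of forced copies. All later rules with heads over the new atom are facts, and none of them conflicts with $\pi'$ or $\sigma'$. Hence $\pi',\sigma'\in\mathsf{rem}(\mathbf Q,S)$ for every $S$.

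Suppose that $J$ is an extended RD-model of $\mathbf Q$. By Proposition 3.6 and (2), both bodies are included in $J^*$. So $T_{\mathbf Q,J}$ never derives ${\sim}H_{\pi'}$ or ${\sim}H_{\sigma'}$. Then $J^*$ contains the conflicting literals $H_{\pi'}$ and $H_{\sigma'}$, which is impossible. ∎

A *network* over $\mathbf P$ is a countable set of nodes with the following data. Each node $v$ carries an arc $K_v\to L_v$ of $G(\mathbf P)$ and a set $\mathsf{In}(v)$ of nodes $w$ with $L_w=K_v$. The node is *positive* or *negative* according to its arc. A *solution* assigns a value $x(v)\in\{0,1\}$ to each node so that:

- for positive $v$, $x(v)=1$ if and only if some $w\in\mathsf{In}(v)$ has $x(w)=1$;
- for negative $v$, $x(v)=1$ if and only if no $w\in\mathsf{In}(v)$ has $x(w)=1$.

The *instance of a network* is built as follows. First make a copy $L'_v$ of $L_v$ for every node $v$. Put $C_v=L'_v$ if $v$ is positive, and $C_v={\sim}L'_v$ otherwise. The arc of $v$ stems from an effective claim $c_v$ for $h(C_v)$ whose body contains $K_v$. Choose a live claim $d_v$ for ${\sim}h(C_v)$ that witnesses its effectiveness. Then:

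- realise $d_v$ at ${\sim}C_v$, using forced copies;
- for each $w\in\mathsf{In}(v)$, realise $c_v$ at $C_v$, using $L'_w$ for $K_v$ and forced copies for the other body literals.

This instance is countable, and it is finite if the network is.

**Lemma A.5.** *In the instance of a network, let $S$ be a set of literals containing all forced copies. Then $C_v\in\Gamma_S(S)$ if and only if $L'_w\in S$ for some $w\in\mathsf{In}(v)$. Consequently, if the instance has an extended RD-model, then the network has a solution.*

*Proof.* Let $r$ and $r'$ be the ranks of $c_v$ and $d_v$, so that $f(C_v)\le r'<r$. Apart from the realisations of these two claims, all claims for $C_v$ or ${\sim}C_v$ have rank at most $f(C_v)$.

If $L'_w\in S$ for some $w\in\mathsf{In}(v)$, then a realisation of $c_v$ has its body in $S$ and is unbeaten. Otherwise the realisation of $d_v$, whose body is included in $S$, is unbeaten in $S$. In that case ${\sim}C_v\in\Gamma_S(S)$, so $C_v\notin\Gamma_S(S)$ by Lemma A.1(a).

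If $J$ is an extended RD-model, then $S=J^*$ contains all forced copies and equals $\Gamma_S(S)$, by Proposition 3.6 and (2). Setting $x(v)=1$ exactly when $L'_v\in J^*$ gives a solution. ∎

**Lemma A.6.** *If $\mathbf P$ is not order-consistent, then some instance of $\mathbf P$ has no extended RD-model. If $\mathbf P$ is also finite, this instance can be chosen finite.*

*Proof.* By Lemma A.5, it suffices to give a network without a solution.

If $\mathbf P$ is finite, then $G(\mathbf P)$ has an odd cycle. Take one node for each of its arcs, with the node of the preceding arc as the only input. A solution would change its value an odd number of times around the cycle, so none exists.

In general, take literals $A_0\succ A_1\succ\cdots$. For each $k$, create a node $a_k$ carrying the last arc $K_k\to A_{2k}$ of an odd path from $A_{2k+1}$ to $A_{2k}$.

For every $m>k$, there are paths of both parities from $A_{2m}$ to $K_k$, passing through $A_{2k+2}$ and $A_{2k+1}$. Choose an odd one if $a_m$ is positive and an even one otherwise. Create a new node for each arc of this path. The only input of the first new node is $a_m$, and the only input of each subsequent one is its predecessor. Put the last node into $\mathsf{In}(a_k)$, or put $a_m$ itself there if the path is empty.

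Suppose that $x$ is a solution, and let $y_k=\max\{x(w)\mid w\in\mathsf{In}(a_k)\}$. Then $x(a_m)=y_m$ if $a_m$ is positive, and $x(a_m)=1-y_m$ otherwise. By the choice of parities, the input of $a_k$ that comes from $a_m$ has value $1-y_m$. Hence

$$y_k=1\quad\text{if and only if}\quad y_m=0\text{ for some }m>k.$$

This is a form of Yablo's paradox. If $y_k=0$ for some $k$, then $y_m=1$ for all $m>k$. In particular $y_{k+1}=1$, although no later value is $0$. So every $y_k$ equals $1$, which contradicts the equivalence for $k=0$. ∎

**Lemma A.7.** *If $\mathbf P$ is not stratified, then some instance of $\mathbf P$ has at least two candidates.*

*Proof.* An infinite backward path with infinitely many negative arcs gives a network with nodes $v_0,v_1,\dots$ and $\mathsf{In}(v_k)=\{v_{k+1}\}$, in which infinitely many nodes are negative. Either value of $x(v_0)$ extends to a solution $x$. It suffices to find, for each solution, a candidate $M$ of the instance of this network such that $L'_v\in M$ exactly when $x(v)=1$.

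Let $S$ consist of the forced copies and the literals $L'_v$ with $x(v)=1$. Put $M=\Gamma_S(S)$. This set contains the forced copies, as their realised claims are never beaten. By Lemmas A.5 and A.1(a), it contains $L'_v$ exactly when $x(v)=1$. Every body literal of the instance is a forced copy or some $L'_v$, so $M$ and $S$ contain the same body literals. Therefore $\Gamma_M(M)=\Gamma_M(S)=M$, and it remains to prove that $S\subseteq\mathsf{lfp}(\Gamma_M)$.

Forced copies are covered by (2). For a node $v_k$ with $x(v_k)=1$, we use induction on the least $d\ge0$ such that $v_{k+d}$ is negative.

If $d=0$, then $x(v_{k+1})=0$. The realisation of $d_{v_k}$ is thus unbeaten in $M$, and it derives $L'_{v_k}$ from forced copies.

If $d>0$, then $x(v_{k+1})=1$, so $L'_{v_{k+1}}\in\mathsf{lfp}(\Gamma_M)$ by the inductive assumption. The realisation of $c_{v_k}$ is never beaten, and it derives $L'_{v_k}$. ∎

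**Theorem 4.2.** *Let $\mathbf P$ be a DLP.*

1. *Every instance of $\mathbf P$ has an extended RD-model if and only if $\mathbf P$ is order-consistent and all its live conflicts are solved. If $\mathbf P$ is finite, the same equivalence holds for its finite instances.*
2. *Every instance of $\mathbf P$ has exactly one extended RD-model if and only if $\mathbf P$ is stratified and all its live conflicts are solved.*

*Proof.* Solved conflicts are defused, so sufficiency in both parts follows from Lemma A.3 and Theorem 3.8. Necessity in part 1 follows from Lemmas A.4 and A.6.

For part 2, suppose that every instance has exactly one extended RD-model. By Lemma A.4, all live conflicts of $\mathbf P$ are solved, and by Lemma A.3 the same holds in every instance. By Proposition 3.6, every instance has exactly one candidate. Lemma A.7 now shows that $\mathbf P$ is stratified. ∎

**Theorem 4.3.** *For a finite DLP, the assumptions of the cyclic early recovery principle and the conditions of Theorem 4.2 can be tested in polynomial time. When the former hold, an extended RD-model can be computed in polynomial time.*

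*Proof.* Atoms that do not occur in $\mathbf P$ can be ignored. There are then polynomially many claims, and $\mathsf{At}(\mathbf P)$ is the least model of a Horn program of polynomial size. So $G(\mathbf P)$ and $N(\mathbf P)$ can be constructed in polynomial time.

Whether all live conflicts are defused, or solved, is decided by inspecting pairs and triples of rules. Order-consistency amounts to the absence of odd cycles, which is a reachability question on pairs consisting of a literal and a parity. Stratification amounts to no negative arc lying on a cycle.

Under the assumptions of the principle, the dependency graph of $N(\mathbf P)$ has no odd cycle, by Proposition 3.7. Proposition 2.2(3) yields a stable model $X$ in polynomial time. By Proposition 3.6 and the proof of Proposition 3.7, $\{l\mid[l]\in X\}$ is an extended RD-model of $\mathbf P$. ∎
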